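\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\eps}{\varepsilon}
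\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A trichotomy for adaptive experiments\\ under convergent network interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph limits describe the large-scale geometry of a network experiment, but the exposure graph is often unobserved. We ask how many rounds of experimentation it takes to predict the outcomes of every assignment, and to decide whom to treat, with no network data at all. We assume anonymous interference on an undirected graph with comparable, polynomially growing degrees, smooth unit-specific outcomes that respond to exposure, independent Gaussian noise, and no carryover between rounds. For dense graphs drawn from a graphon, the number of rounds needed to reach a small fixed prediction error is always of order $1$, $\log n$ or $n$, and an explicit criterion on the limit decides which. The best attainable welfare has three corresponding plateaus, which we compute exactly. A bounded number of rounds reveals what color refinement reveals. Order $\log n$ rounds reveal how every unit is influenced by the others. Only the degrees can remain hidden after that. The upper bounds are design-based and hold for deterministic convergent populations. The results extend to sparse graphs that converge in operator norm, except that the last threshold is then only located between the typical degree and $n$.
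\end{abstract}

\section{Introduction}

Under network interference, the effect of a treatment rule depends on who is connected to whom. \citet{PW} proposed describing a large finite population by a limit $(\cL,\ell)$. The kernel $\cL$ records the large-scale geometry of the exposure graph, and $\ell$ records how units respond to their exposures. They showed that this limit governs the distribution of direct effect estimators in one Bernoulli experiment. The limit in fact governs much more. It determines the outcomes under every assignment, up to a vanishing average error, and hence determines whom one should treat. But an experimenter sees neither the limit nor the position of any unit within it, and often does not see the graph either.

In this paper, we ask how much of the limit can be learned by experimenting. In each round the experimenter assigns treatments to the same $n$ units and observes their noisy outcomes. She has no information on edges, degrees or communities, and each unit has its own unknown outcome function. Her goals are to recommend an assignment with high average outcome, and to predict the outcomes under all $2^n$ assignments.

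We answer this question for undirected graphs with comparable degrees of order $n\rho_n\geq n^\alpha$, assuming that every unit responds to its exposure, that the noise is Gaussian, and that rounds have no carryover. Each limit comes with three nested $\sigma$-algebras $\cC\subseteq\cD\subseteq\cB$ on the space of positions. The first is produced by color refinement. The second distinguishes two positions when some policy affects them differently. The third distinguishes all positions. Write $V(\cA)$ for the best limiting welfare of an $\cA$-measurable policy. For populations drawn from $(\cL,\ell)$, we prove that the best welfare attainable after $T_n$ rounds converges to
\[
V(\cC)\ \text{ if }1\ll T_n\ll\log n,\qquad
V(\cD)\ \text{ if }\log n\ll T_n\ll n\rho_n,\qquad
V(\cB)\ \text{ if }T_n\gg n.
\]
In each regime, all counterfactuals can be learned if and only if $\cL$ is measurable with respect to the corresponding $\sigma$-algebra. For dense graphs, where $\rho_n=1$, this is a complete classification. No limit in our model has a complexity such as $\log\log n$, $(\log n)^2$ or $\sqrt n$.

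Our procedures do not use the random-graph model. They work on deterministic sequences that converge in the sense of \citet{PW}, provided that in the sparse case the convergence also holds in operator norm. The most useful of them feeds observed outcomes back as treatment probabilities, until hidden communities emerge from the noise. In $O(\log n)$ rounds it divides the units into a bounded number of strata, within which exposures are nearly constant under every assignment.

\subsection{Related Work}

We use the model and the notion of convergence of \citet{PW}, who build on the graph limits of \citet{LS} and \citet{BCCZ}. Our lower bounds are proved in the random-graph model of \citet{LW}. The two causal papers study average effects in a single experiment. \citet{PO} use a known graphon to design interventions.

Repeated experiments on an unknown network have mostly been studied as bandit problems, with essentially the observation model used here. The regret bounds of \citet{AAMW} are exponential in the neighborhood size, and those of \citet{WBBR} grow polynomially with it. The guarantees of \citet{GLV} become informative after at least order $n$ rounds. These papers allow sparse graphs and non-anonymous interference, which we do not cover in general. \citet{VR} learn policies from many separate clusters. We are not aware of earlier work that determines, for a given graph limit, what can be learned with a given number of rounds.

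Several of our tools come from other areas. The $\sigma$-algebra $\cC$ is a version, for the degree-normalized operator and with outcomes as initial colors, of the minimal invariant $\sigma$-algebra of \citet{GR}. \citet{SS} observed that color refinement can be simulated through input--output access to an unobserved graph, and this is the idea behind our first upper bound. The feedback procedure is a nonlinear relative of the noisy power method \citep{HP}, combined with the energy increment argument of \citet{FK}. Power iteration on a physical system goes back at least to \citet{GIN}. We analyze the iteration by comparing two nearby trajectories, as \citet{JGNKJ} do near saddle points. Binary treatments make the usual coupling fail, and we construct a different one by optimal transport. Our logarithmic lower bound follows the information-growth idea of \citet{SER}. Our polynomial lower bound examines one unit at a time, as in adaptive sensing \citep{ACD}. In both, we pass from information to performance as in \citet{RZ}.

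\section{Model and Preliminaries}

\subsection{Problem Setting}

A population of size $n$ is a pair $(G_n,v_n)$. Here $G_n$ is the adjacency matrix of a simple undirected graph, and $v_n=(f_1,\dots,f_n)$ lists the potential outcome functions. Each $f_i$ lies in the class $\cF$ of functions $\{0,1\}\times[0,1]\to\R$ that are bounded by $C$, together with their first three derivatives in the second argument. Let $d_i=\deg(i)\vee1$ and $P_{ij}=G_n(i,j)/d_i$. Under anonymous interference, the outcomes and the welfare of an assignment $w\in\{0,1\}^n$ are
\[
Y_i(w)=f_i\big(w_i,(Pw)_i\big),\qquad V_n(w)=\frac1n\sum_{i=1}^nY_i(w).
\]

\begin{definition}[Procedure]
In each round $t=1,\dots,T$, a procedure chooses $W^t\in\{0,1\}^n$ using earlier observations and its own randomness. It then observes $Y_i(W^t)+\sigma\eps_{it}$ for every $i$, where $\sigma>0$ and the $\eps_{it}$ are independent standard normal variables. At the end it returns a recommendation $\hat w\in\{0,1\}^n$ and a prediction $\hat Y:\{0,1\}^n\to\R^n$. It is \emph{non-adaptive} if the assignments $W^t$ do not depend on the observations.
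\end{definition}

We judge the recommendation by $V_n(\hat w)$, and the prediction by
\[
\Err=\max_{w\in\{0,1\}^n}\frac1n\sum_{i=1}^n\big|\hat Y_i(w)-Y_i(w)\big|.
\]
A small value of $\Err$ permits near-optimal targeting under any constraint on $w$, including a constraint chosen after the experiment.

\subsection{Convergent Populations}

We identify a vector in $\R^n$ with a step function on $[0,1]$. We write $\norm{\cdot}_1$ for the $L^1$ norm, and $\norm{\cdot}$ for the $L^2$ norm and the associated operator norm. The cut norm of a function $M$ on $[0,1]^2$ is $\norm{M}_\square=\sup_{S,S'}|\int_{S\times S'}M|$. Let $\cL$ be a symmetric, nonnegative, integrable function on $[0,1]^2$, and let $\ell:[0,1]\to\cF$ be measurable.

\begin{definition}[\citealp{PW}]\label{def:conv}
The populations $(G_n,v_n)$ converge to $(\cL,\ell)$ at scale $\rho_n$ if the units can be relabeled so that
\begin{enumerate}[label=(\alph*)]
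\item $\norm{\rho_n^{-1}G_n-\cL}_\square\to0$, where $G_n$ is viewed as a step function on $[0,1]^2$;
\item $\norm{v_n(\cdot,a,x)-\ell(\cdot,a,x)}_1\to0$ for all $a\in\{0,1\}$ and $x\in[0,1]$.
\end{enumerate}
\end{definition}

We use this labeling in the analysis only, and our procedures do not know it. The \emph{random-graph model} of \citet{LW} draws independent uniform positions $U_1,\dots,U_n$, sets $f_i=\ell(U_i)$, and joins each pair independently with probability $\min\{1,\rho_n\cL(U_i,U_j)\}$. Its populations converge almost surely once the units are sorted by position \citep[Lemma 1]{PW}.

\section{What Experiments Can Distinguish}

Assume that $\cL$ is bounded and that its degree function $g(u)=\int\cL(u,v)\,dv$ is bounded away from zero. The limiting exposure operator is
\[
\cT h(u)=\int_0^1k(u,v)h(v)\,dv,\qquad k(u,v)=\frac{\cL(u,v)}{g(u)}.
\]
A \emph{policy} is a measurable function $p:[0,1]\to[0,1]$ that gives a treatment probability to each position. Its \emph{responses} and its welfare are
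\[
y_p(u,a)=\ell\big(u,a,\cT p(u)\big),\qquad
\cV(p)=\int_0^1\big[p(u)\,y_p(u,1)+(1-p(u))\,y_p(u,0)\big]\,du.
\]
Both are Lipschitz in $p$ for the $L^1$ norm. Let $\cB$ be the Borel $\sigma$-algebra on $[0,1]$. All measurability statements are understood up to null sets. For $\cA\subseteq\cB$, let
\[
V(\cA)=\sup\{\cV(p):p\text{ is an $\cA$-measurable policy}\}.
\]
We say that $\cA$ \emph{determines} $\cL$ if $\cL$ is $\cA\otimes\cA$-measurable.

\begin{definition}[Colors and response types]
Let $\cC_0$ be trivial. Let $\cC_{s+1}$ be generated by $\cC_s$ and the responses $y_p(\cdot,a)$ to all $\cC_s$-measurable policies. The $\sigma$-algebra of \emph{colors} is $\cC=\bigvee_s\cC_s$. The $\sigma$-algebra of \emph{response types} is the one generated by the responses to all policies, and is denoted by $\cD$.
\end{definition}

Two positions have different response types if some policy tells them apart. That policy may itself depend on distinctions that the experimenter cannot yet make. Colors are the distinctions that can be built up from nothing, with each new policy using only the distinctions already found.

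Call $\cA$ \emph{invariant} if $\cT h$ is $\cA$-measurable whenever $h$ is. Write $E_\cA$ for conditional expectation given $\cA$. All proofs are in the Appendix.

\begin{lemma}\label{lem:structure}
Suppose that $\max_a|\ell'(u,a,1/2)|>0$ for every $u$.
\begin{enumerate}[label=(\alph*)]
\item $\cC$ is the smallest invariant $\sigma$-algebra for which $\ell$ is measurable.
\item $\cD$ is generated by $\ell$ and the range of $\cT$. In particular, it is invariant.
\item An invariant $\cA$ determines $\cL$ if and only if $\cT=\cT E_\cA$.
\item $\cD$ determines $\cL$ if and only if $g$ is $\cD$-measurable.
\end{enumerate}
\end{lemma}

Thus the response type of $u$ consists of its outcome function $\ell(u)$ and the distribution $k(u,\cdot)$ of its neighbors. The only feature of the geometry that it can miss is the number of those neighbors.

\subsection{Examples}

\paragraph{Geometry determined by colors.} If $\ell$ is injective, then $\cC=\cB$. Much less is needed. Consider a block model whose blocks are linked along a path, and suppose that all units share one outcome function except those in the first block. Treating the first block reveals the second, treating the second reveals the third, and so on. Hence $\cC$ determines $\cL$.

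\paragraph{Geometry determined by response types only.} Suppose that $\ell$ is constant. Every constant policy gives all units the same exposure, so $\cC$ is trivial. If $g$ is constant but $\cL$ is not, then $\cD$ determines $\cL$ and $\cC$ does not. This covers symmetric block models and distance-based kernels on a circle.

\paragraph{Hidden degrees.} Suppose that $\ell$ is constant and $\cL(u,v)=\theta(u)\theta(v)$ with $\theta$ nonconstant. Units with large $\theta$ have more influence, but every policy gives all units the same exposure. Here $\cD$ is trivial and does not determine $\cL$.

\section{Main Results}

We use the following conditions, in which $c,\alpha>0$ are constants.

\begin{condition}[Scale and Kernel]\label{c:kernel}
We have $n\rho_n\geq n^\alpha$, $\cL\leq C$ and $g\geq c$. Moreover, either $\rho_n=1$ and $\cL\leq1$ (dense case), or $\rho_n\to0$ (sparse case).
\end{condition}

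\begin{condition}[Responsiveness]\label{c:resp}
Every $f_i$ and every $\ell(u)$ satisfies $\max_{a\in\{0,1\}}|f'(a,1/2)|\geq c$.
\end{condition}

\begin{condition}[Finite Graphs]\label{c:graph}
For all large $n$, every degree lies in $[cn\rho_n/2,\,2Cn\rho_n]$. Moreover, the convergence in Definition \ref{def:conv}(a) also holds in operator norm.
\end{condition}

In Condition \ref{c:resp}, the responsive arm and the sign of the slope are unknown and may vary across units. Monotonicity is not required. In the dense case, convergence in operator norm follows from convergence in cut norm, so Condition \ref{c:graph} only restricts the degrees. In the random-graph model, Condition \ref{c:graph} holds almost surely under Condition \ref{c:kernel}. Both facts are proved in Lemma \ref{lem:random}.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $(\cA,r_n)$ be one of the pairs $(\cC,1)$, $(\cD,\log n)$ and $(\cB,n)$. For each integer $m\geq2$ there is a procedure that depends only on $(m,n,c,C,\sigma)$ and uses $O_m(r_n)$ rounds, such that the following holds. For every deterministic sequence $(G_n,v_n)$ that converges to $(\cL,\ell)$ and satisfies Conditions \ref{c:kernel}--\ref{c:graph},
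\[
\liminf_{m\to\infty}\,\liminf_{n\to\infty}\,\E[V_n(\hat w)]\geq V(\cA).
\]
If $\cA$ determines $\cL$, then also $\lim_{m\to\infty}\limsup_{n\to\infty}\E[\Err]=0$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider the random-graph model under Conditions \ref{c:kernel}--\ref{c:resp}. There are constants $c_0,\eps_0>0$, depending only on the model, for which the following holds. Take any procedures with $T_n$ rounds, which may depend on $(\cL,\ell,\rho_n)$. Suppose that one of the following is true:
\begin{enumerate}[label=(\roman*)]
\item $\cA=\cC$ and $T_n\leq c_0\log n$;
\item $\cA=\cD$ and $T_n=o(n\rho_n)$;
\item $\cA=\cC$, $T_n=o(n\rho_n)$, and the procedures are non-adaptive.
\end{enumerate}
Then $\limsup_n\E[V_n(\hat w)]\leq V(\cA)$. If $\cA$ does not determine $\cL$, then also $\liminf_n\E[\Err]\geq\eps_0$.
\end{theorem}

Almost every realization of the random-graph model is covered by Theorem \ref{thm:upper}, so the two theorems combine. Let $V_n^*(T)$ be the supremum of $\E[V_n(\hat w)]$ over procedures with $T$ rounds. Let $T_n^*(\eps)$ be the least number of rounds with which some procedure has $\E[\Err]\leq\eps$.

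\begin{corollary}[Trichotomy]\label{cor:main}
Consider the random-graph model under Conditions \ref{c:kernel}--\ref{c:resp}. Then
\[
V_n^*(T_n)\to
\begin{cases}
V(\cC)&\text{if }1\ll T_n\ll\log n,\\
V(\cD)&\text{if }\log n\ll T_n\ll n\rho_n,\\
V(\cB)=\lim_n\E[\max_wV_n(w)]&\text{if }T_n\gg n.
\end{cases}
\]
Moreover, for every sufficiently small fixed $\eps>0$:
\begin{enumerate}[label=(\alph*)]
\item if $\cC$ determines $\cL$, then $T_n^*(\eps)=O(1)$;
\item if $\cD$ determines $\cL$ and $\cC$ does not, then $T_n^*(\eps)=\Theta(\log n)$;
\item otherwise $T_n^*(\eps)$ is $\Omega(n\rho_n)$ and $O(n)$, hence $\Theta(n)$ in the dense case.
\end{enumerate}
\end{corollary}

In case (b), Theorem \ref{thm:lower}(iii) shows that non-adaptive procedures need $\Omega(n\rho_n)$ rounds. Adaptivity therefore gives an exponential saving.

\subsection{Proof Sketch of Theorem \ref{thm:upper}}

From now on, the constants in $\lesssim$ and $O(\cdot)$ depend only on $c$, $C$ and $\sigma$, unless a subscript says otherwise. Statements are meant for large $n$ with all other parameters fixed. For a partition $\Pi$ of the units into strata, $E_\Pi$ denotes the projection that averages within strata.

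The first two procedures find a partition into a bounded number of strata that approximates $\cA$. They then try a grid of stratum-level treatment probabilities. For $\cA=\cC$, the partition comes from splitting strata repeatedly according to the observed responses. For $\cA=\cD$, it comes from the following result.

\begin{proposition}\label{prop:partition}
Under the assumptions of Theorem \ref{thm:upper}, let $\eps\in(0,1/2]$. With $\eps^{-O(1)}\log n+O_\eps(1)$ rounds, one can find a partition $\Pi$ into $O_\eps(1)$ strata such that $\norm{(I-E_\Pi)P}\lesssim\eps$ with probability at least $1-\eps-o(1)$.
\end{proposition}

A random assignment has correlation of order $n^{-1/2}$ with a hidden community. We use the outcomes as noisy measurements of the exposures, remove the stratum means, amplify what is left, and use the result to set the next treatment probabilities. Since the graph is undirected, any large-scale structure missed by a stable partition gives an unstable direction of this iteration. It should then become visible after $O(\log n)$ steps.

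The difficulty is that calibration errors and nonlinear terms can be far larger than $n^{-1/2}$. We therefore track the difference between two runs instead of the size of one run. This needs a coupling whose error is proportional to that difference, however small it is. Drawing both assignments from common random numbers does not achieve this, since changing the probabilities by $\delta$ moves a binary vector by about $\sqrt\delta$ in $L^2$. Part (b) of the next lemma supplies the coupling.

\begin{lemma}\label{lem:read}
Under the assumptions of Theorem \ref{thm:upper}, fix a small $\eta>0$. There is a preparation stage of $O(\eta^{-4}\log n)$ rounds that succeeds with probability $1-o(1)$. After a successful preparation, any $x\in[-1,1]^n$ can be turned, in $O(\eta^{-5})$ rounds, into a random vector $z\in\R^n$, called a \emph{reading} of $x$, with these properties.
\begin{enumerate}[label=(\alph*)]
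\item With probability $1-O(1/n)$, we have $\norm{z-Px}\lesssim\eta$.
\item Readings $z$ and $z'$ of any $x$ and $x'$ can be coupled so that, with probability $1-O(1/n)$,
\[
\norm{z'-z-P(x'-x)}\lesssim\eta\,\norm{x'-x}.
\]
\end{enumerate}
\end{lemma}

\subsection{Proof Sketch of Theorem \ref{thm:lower}}

We reveal the $\cA$-measurable part of every position and track the information $I_t$ gained about the remainder. An assignment based on $I_t$ nats has correlation at most of order $\sqrt{(1+I_t)/n}$ with any hidden feature. So $I_t$ grows at most geometrically, and it needs order $\log n$ rounds to reach order $n$.

When $\cA=\cD$, the hidden part of a position has almost no effect on the unit's own outcome. It matters mainly through the small influence of that unit on each neighbor, and $I_t$ then grows only linearly. In both cases, $I_T=o(n)$ forces the recommendation to perform like an $\cA$-measurable policy.

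\section{A Worked Example}

All three plateaus can be distinct. Split $[0,1]$ into two equal sides. On each side, let $\theta=1$ on a quarter of the positions, which we call hubs, and let $\theta=1/9$ elsewhere. Take $\rho_n=1$ and
\[
\cL(u,v)=\theta(u)\theta(v)\,1\{u,v\text{ are on opposite sides}\},\qquad \ell(u,a,x)=(1-a)x.
\]
A treated unit breaks even, and an untreated unit benefits from its treated neighbors. Suppose that a policy treats a share $q_j$ of the units on side $j$, and that these units hold a share $s_j$ of the edges of that side. Its welfare is
\[
\tfrac12\big[(1-q_1)s_2+(1-q_2)s_1\big].
\]

Since $\cC$ is trivial, $V(\cC)=\max_qq(1-q)=1/4$. The response types are the two sides, so a $\cD$-measurable policy has $s_j=q_j$. The best such policy treats exactly one side, and $V(\cD)=1/2$. For a general policy, $(q_j,s_j)$ ranges over the polygon with vertices $(0,0)$, $(1/4,3/4)$, $(1,1)$ and $(3/4,1/4)$. Welfare is affine in each pair, so it suffices to compare vertices. The best policy treats the hubs of both sides, and $V(\cB)=9/16$.

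Thus a bounded number of rounds finds the right treatment rate. It takes order $\log n$ rounds to find the sides, and order $n$ rounds to find the hubs.

\section{Discussion}

The limit of \citet{PW} was introduced as a regularity condition for a central limit theorem. Our results show that it also determines what experiments can learn, and how many of them it takes. They separate two questions about an unobserved network. Finding which units are influenced alike takes at most logarithmically many rounds. Finding which of those units are the most influential can take polynomially many.

The results concern the dependence on $n$ at a fixed accuracy. We have not optimized the other constants. The coefficient of $\log n$ in Proposition \ref{prop:partition} is polynomial in $1/\eps$, but our exhaustive searches over strata make the additive terms very large. Practical versions will need more economical searches.

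Several questions remain open. For sparse graphs, we have not located the last threshold between $n\rho_n$ and $n$, and we do not know whether convergence in cut norm alone suffices for the logarithmic upper bound. Our proof of that bound uses both the symmetry of the graph and the responsiveness of every unit. Directed graphs and unresponsive units may give rise to further rates. Carryover between rounds is also outside our model.

\newpage
\appendix

\section{Preliminary Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:structure}]
The responses to the constant policy $x$ are $\ell(\cdot,a,x)$, so $\ell$ is $\cC_1$-measurable. For any policy $p$,
\[
\frac{d}{dt}\,y_{1/2+tp}(u,a)\Big|_{t=0}=\ell'(u,a,1/2)\,\cT p(u).
\]
Hence $\cT p$ is a measurable function of $\ell$ and the responses to the policies $1/2+tp$. Conversely, $y_p$ is a measurable function of $\ell$ and $\cT p$. This proves (b). It also shows that $\cT$ maps bounded $\cC_s$-measurable functions to $\cC$-measurable ones, so $\cC$ is invariant by martingale convergence. By induction, an invariant $\sigma$-algebra for which $\ell$ is measurable contains every $\cC_s$. This proves (a).

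If $\cA$ determines $\cL$, then $k$ is $\cA\otimes\cA$-measurable and $\cT=\cT E_\cA$. Conversely, if $\cT=\cT E_\cA$, invariance gives $\cT=E_\cA\cT E_\cA$, so $k$ is $\cA\otimes\cA$-measurable. Then $g(v)=\int g(u)k(u,v)\,du$ is $\cA$-measurable, and $\cL(u,v)=g(u)k(u,v)$ is $\cA\otimes\cA$-measurable. This proves (c).

By (b), $E_\cD\cT=\cT$, so $k$ is $\cD\otimes\cB$-measurable. If $g$ is $\cD$-measurable, the same is true of $\cL$, and symmetry shows that $\cD$ determines $\cL$. The converse in (d) is immediate.
\end{proof}

A matrix $M$ acts on $L^2[0,1]$ as the integral operator with step kernel $nM_{ij}$. If an operator $M$ has a kernel bounded by $O(1)$, then
\begin{equation}\label{eq:bounded}
\norm{M}^2=\norm{MM^*}\lesssim\sup_{|x|\leq1}\norm{Mx}\lesssim\norm{M}_\square^{1/2}.
\end{equation}
The first inequality holds because $M^*$ maps the unit ball of $L^2$ to functions bounded by $O(1)$. The second follows from $\norm{Mx}^2\leq\norm{Mx}_\infty\norm{Mx}_1$ and $\norm{Mx}_1\leq4\norm{M}_\square$.

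We also use Theorem 5.2 of \citet{LR}. It states that if a graph $G$ has independent edges with probabilities at most $d/n$, where $d\geq\log n$, then the matrix $G-\E G$ has norm $O(\sqrt d)$ with probability at least $1-n^{-3}$. In the random-graph model, this gives
\begin{equation}\label{eq:spectral}
\big\lVert G_n-\E[G_n\mid U]\big\rVert\lesssim\sqrt{n\rho_n}\quad\text{with probability at least }1-n^{-3}.
\end{equation}

\begin{lemma}\label{lem:random}
Assume Condition \ref{c:kernel}. In the dense case, convergence in cut norm implies convergence in operator norm. In the random-graph model, Condition \ref{c:graph} holds almost surely.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:bounded}. In the random-graph model, the degree of $i$ given $U_i$ is binomial with parameters $n-1$ and $\rho_ng(U_i)$. The degree bounds follow from Chernoff's inequality and the Borel--Cantelli lemma. By \eqref{eq:spectral}, the step kernels of $\rho_n^{-1}G_n$ and $\rho_n^{-1}\E[G_n\mid U]$ almost surely differ by $o(1)$ in operator norm, hence in cut norm. The second kernel is bounded and therefore converges to $\cL$ in cut norm. By \eqref{eq:bounded}, it converges in operator norm.
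\end{proof}

In the next lemma and in Appendices \ref{app:strata}--\ref{app:linear}, we work under the assumptions of Theorem \ref{thm:upper}. The rows of $P$ sum to one and its columns have bounded sums, so $\norm{P}\lesssim1$.

\begin{lemma}\label{lem:approx}
\begin{enumerate}[label=(\alph*)]
\item We have $\norm{P-\cT}\to0$. Moreover, $\norm{P-P^\circ}\to0$ for matrices $P^\circ$ with entries $O(1/n)$.
\item We have $\int\sup_{a,x}|v_n(u,a,x)-\ell(u,a,x)|\,du\to0$.
\item Uniformly over $p\in[0,1]^n$, independent treatments $W_i\sim\Ber(p_i)$ satisfy $\E[V_n(W)]=\cV(p)+o(1)$. Consequently, $\max_wV_n(w)\to V(\cB)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta_i=d_i/(n\rho_n)$. Applying operator norm convergence to the constant function gives $\norm{\delta-g}\to0$. The kernel of $P-\cT$ is
\[
\delta(u)^{-1}\big(\rho_n^{-1}G_n-\cL\big)(u,v)+\big(\delta(u)^{-1}-g(u)^{-1}\big)\cL(u,v),
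\]
and both terms vanish in operator norm. For $P^\circ$, average $k/n$ over the cells of the $n\times n$ grid. Part (b) follows from Definition \ref{def:conv}(b) on a finite grid of values of $x$, since the functions in $\cF$ are uniformly Lipschitz.

For (c), $(PW)_i$ is independent of $W_i$, with mean $(Pp)_i$ and variance at most $1/d_i$. The first claim now follows from (a) and (b). The second follows because step functions are dense in $L^1$ and $\cV$ is continuous.
\end{proof}

\section{Stratified Experiments and Color Refinement}\label{app:strata}

Given a partition $\Pi$ and an integer $m\geq2$, let $\cP$ be the finite set of vectors that are constant on strata and take values in $\{1/m,\dots,1-1/m\}$. A \emph{survey} of $\Pi$ does the following for each $p\in\cP$. It runs $N$ rounds of independent $\Ber(p_i)$ treatments. For each unit $i$ and arm $a$, it averages the inverse-probability weighted outcomes of $i$ in that arm. It then truncates the average to $[-C,C]$ and rounds it to a multiple of $1/m$. Call the result $\hat y_{p}(i,a)$.

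Before truncation, the average has mean $f_i(a,(Pp)_i)+O(d_i^{-1/2})$ and variance at most $m(C^2+\sigma^2)/N$. We take $N$ large in terms of $m$ and the number of strata. Lemma \ref{lem:approx} then gives
\begin{equation}\label{eq:survey}
\E\max_{p\in\cP,\,a}\norm{\hat y_p(\cdot,a)-y_p(\cdot,a)}_1\leq2/m+o(1),
\end{equation}
uniformly over partitions with a given number of strata. The number of rounds does not depend on $n$.

A survey yields a recommendation and a prediction. Choose $\hat p\in\cP$ to maximize $\cV(p)$ with $\hat y_p$ in place of $y_p$, and draw $\hat w_i\sim\Ber(\hat p_i)$ independently. For each $w$, choose $p(w)\in\cP$ within $1/m$ of $E_\Pi w$ in every coordinate, and set $\hat Y_i(w)=\hat y_{p(w)}(i,w_i)$.

Let $\Pi=\Pi_{m,n}$ be random partitions with $O_m(1)$ strata. We say that they \emph{capture} a bounded function $h$ on $[0,1]$ if
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\E\norm{h-E_\Pi h}=0.
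\]
Refining the partitions preserves this property.

\begin{lemma}\label{lem:capture}
Suppose that the partitions capture a family of bounded functions that generates $\cA$. Then they capture every bounded $\cA$-measurable function, and a survey of $\Pi$ satisfies both conclusions of Theorem \ref{thm:upper} for $\cA$.
\end{lemma}

\begin{proof}
The captured functions include the constants. They are closed under linear combinations, products and bounded pointwise limits. The first claim follows from the functional monotone class theorem.

For an $\cA$-measurable policy $p$, some member of $\cP$ is within $\norm{p-E_\Pi p}+1/m$ of $p$. By \eqref{eq:survey} and Lemma \ref{lem:approx}(c),
\[
\E[V_n(\hat w)]\geq\cV(p)-O\big(\E\norm{p-E_\Pi p}+1/m\big)-o(1).
\]
This gives the welfare bound. Similarly, $\E[\Err]\lesssim\E\norm{\cT(I-E_\Pi)}+1/m+o(1)$, and
\[
\norm{\cT(I-E_\Pi)}^2\leq\int_0^1\norm{(I-E_\Pi)k(u,\cdot)}^2\,du.
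\]
If $\cA$ determines $\cL$, then almost every $k(u,\cdot)$ is captured. The integrand is bounded, so Fatou's lemma and dominated convergence give the prediction bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} for $(\cC,1)$]
Let $\Pi^{(0)}$ have a single stratum. Given $\Pi^{(s)}$, survey it, and form $\Pi^{(s+1)}$ by splitting each stratum according to the array $(\hat y_p(i,a))_{p,a}$. The number of strata of $\Pi^{(m)}$ and the total number of rounds are $O_m(1)$.

We claim that for each fixed $s$, the partitions $\Pi^{(s)}$ capture all bounded $\cC_s$-measurable functions. This is clear for $s=0$. Assume it for $s$, and let $p$ be a $\cC_s$-measurable policy. Let $p'\in\cP$ be a rounding of $E_{\Pi^{(s)}}p$. By the induction hypothesis and \eqref{eq:survey}, $\E\norm{y_p(\cdot,a)-\hat y_{p'}(\cdot,a)}_1$ vanishes as $n\to\infty$ and then $m\to\infty$. Both functions are bounded, so the same holds in $L^2$. Since $\hat y_{p'}(\cdot,a)$ is constant on the strata of $\Pi^{(s+1)}$, these partitions capture the generators of $\cC_{s+1}$. Lemma \ref{lem:capture} completes the induction.

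For $m\geq s$, the partition $\Pi^{(m)}$ refines $\Pi^{(s)}$. It therefore captures a family that generates $\cC$, and we conclude by Lemma \ref{lem:capture}.
\end{proof}

\section{Reading the Exposures}\label{app:read}

In this section we prove Lemma \ref{lem:read}.

\subsection{Construction and Accuracy}

\emph{Preparation.} Run $O(\eta^{-4}\log n)$ Bernoulli rounds at each of the treatment probabilities $1/2\pm\eta$. The inverse-probability weighted outcomes are sub-Gaussian. So with probability $1-o(1)$, their averages estimate all the values $f_i(a,1/2\pm\eta)$ to within $\eta^2$. Difference quotients then estimate every $f_i'(a,1/2)$ to within $O(\eta)$. Let $a_i$ be the arm with the larger estimated slope in absolute value, and let $\beta_i$ be that estimate. By Condition \ref{c:resp},
\[
|\beta_i|\geq c/2,\qquad|\beta_i-f_i'(a_i,1/2)|\lesssim\eta.
\]
Next, assign the units independently and uniformly to $\lceil1/\eta\rceil$ groups. Let $\tilde P$ be $P$ with its within-group entries set to zero. By Hoeffding's inequality, with probability $1-o(1)$ every unit has at most a fraction $2\eta$ of its neighbors in its own group. The row and column sums of $P-\tilde P$ are then $O(\eta)$, so $\norm{P-\tilde P}\lesssim\eta$.

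The preparation succeeds if all these events occur, and we condition on a successful outcome. If the procedure ever finds $|\beta_i|<c/2$, it stops and returns arbitrary bounded outputs.

\emph{Readings.} Given $x\in[-1,1]^n$, draw independent signs $b_j\in\{-1,1\}$ with means $\eta x_j$. Take the groups one at a time, and give each member $j$ of the current group the treatment $a_j$. Give every other unit the treatment $(1+b_j)/2$ for $N$ rounds, and $(1-b_j)/2$ for $N$ more rounds, where $N=\lceil8\sigma^2c^{-2}\eta^{-4}\rceil$. A member $i$ of the group has the two exposures $o_i\pm(\tilde Pb)_i/2$, where $o_i=1/2+O(\eta)$ does not depend on $b$.

Let $z_i$ be the difference of the two average outcomes of $i$, divided by $\eta\beta_i$. Its measurement noise has variance at most $\eta^2$. We add independent Gaussian noise to make the variance exactly $\eta^2$. Then
\begin{equation}\label{eq:reading}
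z=Q(b)+\eta Z,\qquad Q_i(b)=\eta^{-1}\phi_i\big((\tilde Pb)_i\big),\qquad
\phi_i(r)=\frac{f_i(a_i,o_i+r/2)-f_i(a_i,o_i-r/2)}{\beta_i},
\end{equation}
where $Z$ is a standard normal vector independent of $b$. The function $\phi_i$ is odd, and
\begin{equation}\label{eq:slope}
\phi_i'(r)=1+O(\eta+|r|).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:read}(a)]
By Hoeffding's inequality, $\norm{\tilde Pb-\eta\tilde Px}_\infty\leq\eta^2$ with probability $1-O(1/n)$. On this event $\norm{\tilde Pb}_\infty\leq2\eta$, and \eqref{eq:slope} gives $\norm{Q(b)-\tilde Px}_\infty\lesssim\eta$. Finally, $\norm{Z}\leq2$ with probability $1-O(1/n)$.
\end{proof}

\subsection{Coupling Two Readings}

We use the following consequence of Theorem 8.3.1 of \citet{AGS}. Let $q>1$, and let $(\mu_s)_{s\in[0,1]}$ be a weakly continuous curve of probability measures on a Euclidean space, with finite $q$th moments. If $\partial_s\mu_s+\operatorname{div}(\nu_s\mu_s)=0$ for a vector field $\nu_s$, then the $q$-Wasserstein distance between $\mu_0$ and $\mu_1$ is at most $\int_0^1\norm{\nu_s}_{L^q(\mu_s)}\,ds$.

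\begin{proof}[Proof of Lemma \ref{lem:read}(b)]
Outside $[-2\eta,2\eta]$, replace $\phi_i$ by its continuous extension with slope one. By the proof of (a), this changes a reading with probability $O(1/n)$. It is therefore enough to couple the modified readings, for which $\phi_i'=1+O(\eta)$ everywhere.

Let $b^{j+}$ and $b^{j-}$ denote $b$ with its $j$th coordinate set to $1$ and $-1$. Define
\[
J_j=\frac\eta2\big(Q(b^{j+})-Q(b^{j-})\big)\in\R^n.
\]
The $i$th entry of $J_j$ is $(1+O(\eta))\tilde P_{ij}$. Writing $|\cdot|_2$ for the unnormalized Euclidean norm, we get $|J_j|_2\lesssim(n\rho_n)^{-1/2}\leq n^{-\alpha/2}$.

Let $\Delta=x'-x$, and let $\gamma$ be the density of $\eta Z$. A reading of $x+s\Delta$ has density $\mu_s(z)=\E_s[\gamma(z-Q(b))]$, where under $\E_s$ the signs have means $\eta(x+s\Delta)$. Differentiating in $s$ gives
\[
\partial_s\mu_s(z)=\sum_j\frac{\eta\Delta_j}2\,\E_s\big[\gamma(z-Q(b^{j+}))-\gamma(z-Q(b^{j-}))\big].
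\]
The segment between $Q(b^{j-})$ and $Q(b^{j+})$ consists of the points $Q(b)-2rb_jJ_j/\eta$ with $r\in[0,1]$. Integrating $\nabla\gamma$ along it gives
\[
\partial_s\mu_s(z)=-\operatorname{div}\sum_j\Delta_j\,\E_s\Big[J_j\int_0^1\gamma\big(z-Q(b)+2rb_jJ_j/\eta\big)\,dr\Big].
\]
Thus $\mu_s$ solves the continuity equation with the field
\[
\nu_s(z)=\E_s\Big[\sum_j\Delta_j\Lambda_jJ_j\ \Big|\ Q(b)+\eta Z=z\Big],\qquad
\Lambda_j=\int_0^1\exp\Big(-r\,h_j^\top Z-\frac{r^2}2|h_j|_2^2\Big)\,dr,
\]
where $h_j=2b_jJ_j/\eta^2$.

Take $q=\log n$. Given $b$, the variable $h_j^\top Z$ is centered normal with variance $O(\eta^{-4}n^{-\alpha})$. Hence $\Lambda_j-1$ has $L^q$ norm $o(1)$, uniformly in $j$, $s$, $x$ and $x'$. Since $n^{1/q}=e$, the same holds for $\Lambda=\max_j|\Lambda_j-1|$. Entry by entry,
\[
\Big|\sum_j\Delta_j\Lambda_jJ_j-\tilde P\Delta\Big|\lesssim(\eta+\Lambda)\,P|\Delta|.
\]
We have $\norm{P}\lesssim1$ and $\norm{P-\tilde P}\lesssim\eta$. Jensen's inequality therefore gives
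\[
\Big(\int\norm{\nu_s-P\Delta}^q\,d\mu_s\Big)^{1/q}\lesssim\eta\norm{\Delta}.
\]

Now translate $\mu_s$ by $-sP\Delta$. The translated curve solves the continuity equation with the translate of the field $\nu_s-P\Delta$. So there is a coupling with
\[
\big(\E\norm{z'-z-P\Delta}^q\big)^{1/q}\lesssim\eta\norm{\Delta}.
\]
By Markov's inequality, the error exceeds $e$ times this bound with probability at most $e^{-q}=1/n$.
\end{proof}

Optimal couplings can be chosen measurably in their marginals \citep[Corollary 5.22]{Vil}, so the lemma can be applied successively along two trajectories.

\section{Finding Response Types by Feedback}\label{app:feedback}

In this section we prove Proposition \ref{prop:partition}. For a sufficiently small constant $c_1>0$, set
\[
\Gamma=4/\eps,\qquad\zeta=c_1\eps^6,\qquad\eta=c_1\zeta,\qquad\tau=\lceil2\log_2n\rceil.
\]

\subsection{The Procedure}

Run the preparation of Lemma \ref{lem:read}, and start with a single stratum. The procedure works in stages. Let $\Pi$ be the current partition and write $E=E_\Pi$. A reading $z$ is a \emph{hit} if $\norm{(I-E)z}>\zeta$. A stage has two parts.
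\begin{enumerate}[label=(\roman*)]
\item Read every vector in $\{-1,1\}^n$ that is constant on strata.
\item Perform $M$ independent runs of the following loop. Start from $x_0=0$. For $t=0,\dots,\tau-1$, take a reading $z_t$ of $x_t$ and set
\begin{equation}\label{eq:loop}
x_{t+1}=(I-E)\operatorname{clip}\big(\Gamma(I-E)z_t\big).
\end{equation}
Here $\operatorname{clip}$ truncates each coordinate to $[-1/2,1/2]$, so that $x_{t+1}\in[-1,1]^n$.
\end{enumerate}
At the first hit $z$, truncate its entries to $[-1,1]$, round them to multiples of $\eta$, and split every stratum according to the resulting values. Then begin a new stage. If a stage has no hit, return $\Pi$.

We allow at most $M_0=O(\zeta^{-2})$ stages, and choose $M=O(\log(1/\eps))$ so that $M_0(2/3)^M\leq\eps$. The bounds on the number of rounds and the number of strata follow. There are $O_\eps(\log n)$ readings, so with probability $1-o(1)$ all of them satisfy Lemma \ref{lem:read}(a).

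On that event, the cap on the number of stages is never reached. Indeed, suppose that a reading of $x$ is a hit, and let $E'$ be the projection for the refined partition. The entries of $Px$ lie in $[-1,1]$, so
\[
\norm{(I-E)Px}\geq\zeta-O(\eta),\qquad\norm{(I-E')Px}\lesssim\eta.
\]
Since $\norm{x}\leq1$, Lemma \ref{lem:approx}(a) gives $\norm{(E'-E)P^\circ}\geq\zeta/2$. The projections $E'-E$ from different stages are mutually orthogonal, and $P^\circ$ has Hilbert--Schmidt norm $O(1)$. So there are $O(\zeta^{-2})$ hits.

It remains to prove the following lemma. A union bound over the stages then gives Proposition \ref{prop:partition}.

\begin{lemma}\label{lem:hit}
There is a constant $C_1$ such that, if $\norm{(I-E)P}>C_1\eps$, the stage has a hit with probability at least $1-(2/3)^M-o(1)$, uniformly in $\Pi$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:hit}}

\emph{Step 1: reduction to a nearly invariant partition.} If some vector $x$ in part (i) has $\norm{(I-E)Px}>2\zeta$, then its reading is a hit with probability $1-o(1)$. Assume that there is no such vector. By convexity, $\norm{(I-E)PEx}\leq2\zeta$ for all $x\in[-1,1]^n$. The matrix $(I-E)P^\circ E$ has entries $O(1/n)$, so \eqref{eq:bounded} gives
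\begin{equation}\label{eq:invariant}
\norm{(I-E)PE}\lesssim\sqrt\zeta.
\end{equation}

\emph{Step 2: an unstable direction.} Since the graph is undirected, $P$ is self-adjoint for the inner product
\[
\langle x,x'\rangle_d=\frac1n\sum_i\frac{d_i}{n\rho_n}\,x_ix_i'.
\]
Its norm $\norm{\cdot}_d$ is equivalent to $\norm{\cdot}$, up to constants. The procedure does not know this inner product, which appears only in the analysis.

Let $F$ be the $d$-orthogonal projection whose kernel is the range of $E$. Then $\norm{F}\lesssim1$, and
\[
F(I-E)=F,\qquad(I-E)F=I-E,\qquad E(I-F)=I-F.
\]
The operator $S=FPF$ is $d$-self-adjoint. By \eqref{eq:invariant},
\begin{equation}\label{eq:FP}
\norm{FP-S}=\norm{F(I-E)PE(I-F)}\lesssim\sqrt\zeta.
\end{equation}
Since $(I-E)P=(I-E)FP$, a large enough $C_1$ ensures that $\norm{S}_d>\eps$. So $S$ has an eigenvector $\psi$, with $\norm{\psi}_d=1$ and $F\psi=\psi$, whose eigenvalue has modulus greater than $\eps$.

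The operator $S$ is within $o(1)$ of $FP^\circ F$, which has Hilbert--Schmidt norm $O(1)$. Hence $S$ has $O(\eps^{-2})$ eigenvalues of modulus at least $\eps/2$. By the pigeonhole principle, there are $\eps/2\leq\lambda<\lambda'\leq\eps$ with $\lambda'-\lambda\gtrsim\eps^3$ such that no eigenvalue has modulus in $(\lambda,\lambda')$. For any vector $x$, write $x=x^++x^-$ for its components in the eigenspaces with moduli at least $\lambda'$ and at most $\lambda$, respectively.

\emph{Step 3: two coupled runs.} Consider a run of \eqref{eq:loop} started from $x_0=0$, and an auxiliary run started from $x_0'=(I-E)\psi/n$. Couple their readings step by step using Lemma \ref{lem:read}(b). With probability $1-O(\tau/n)$, the bound of that lemma holds at every step. We show that on this event at least one of the runs has a hit.

Suppose that neither does. Let $\Delta_t=x_t'-x_t$ and $\psi_t=F\Delta_t$, so that $\psi_0=\psi/n$. Since $E\Delta_t=0$, we have $\Delta_t=(I-E)\psi_t$, and hence $\norm{\Delta_t}\leq\norm{\psi_t}$. By Markov's inequality, the set of coordinates that are clipped at step $t$ in either run has size at most $8\Gamma^2\zeta^2n$. Therefore
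\[
\Delta_{t+1}=\Gamma(I-E)D_t(I-E)(z_t'-z_t),
\]
where $D_t$ is diagonal, with entries in $[0,1]$ that equal one outside this set. The matrix $(I-E)P^\circ$ has entries $O(1/n)$, so
\[
\norm{(I-D_t)(I-E)P}\lesssim\Gamma\zeta+o(1).
\]
We combine this bound with Lemma \ref{lem:read}(b) and \eqref{eq:FP}, and use $S\Delta_t=S\psi_t$. This gives
\[
\norm{\psi_{t+1}-\Gamma S\psi_t}_d\lesssim\Gamma\big(\eta+\Gamma\zeta+\sqrt\zeta\big)\norm{\psi_t}_d\lesssim\Gamma\sqrt{c_1}\,\eps^3\,\norm{\psi_t}_d.
\]
For small $c_1$, the left side is at most $\frac13\Gamma(\lambda'-\lambda)\norm{\psi_t}_d$.

Suppose that $\norm{\psi_t^+}_d\geq\norm{\psi_t^-}_d$, which holds at $t=0$. Then $\norm{\psi_t}_d\leq\sqrt2\,\norm{\psi_t^+}_d$, and so
\[
\norm{\psi_{t+1}^+}_d\ \geq\ \Gamma\,\frac{\lambda+\lambda'}2\,\norm{\psi_t^+}_d\ \geq\ \norm{\psi_{t+1}^-}_d.
\]
Since $\Gamma\lambda\geq2$, induction gives $\norm{\psi_\tau}_d\geq2^\tau/n\geq n$. But both runs stay in $[-1,1]^n$, so $\norm{\psi_\tau}_d\lesssim1$. This is a contradiction.

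\emph{Step 4: the two runs have almost the same law.} Their readings differ in law only through the first vector of signs. This vector has mean zero in the first run and mean $\eta x_0'$ in the second. The $\chi^2$-divergence between these two laws is at most $\exp(|x_0'|_2^2)-1=O(1/n)$. So the two runs have the same probability of a hit, up to $o(1)$. By Step 3, that probability is at least $1/2-o(1)\geq1/3$. The $M$ runs are independent, and the lemma follows.\qed

\begin{proof}[Proof of Theorem \ref{thm:upper} for $(\cD,\log n)$]
Apply Proposition \ref{prop:partition} with $\eps=1/m$. By Lemma \ref{lem:approx}(a), the resulting partitions capture $\cT p$ for every policy $p$. The partitions $\Pi^{(1)}$ of Appendix \ref{app:strata} capture every $\ell(\cdot,a,x)$. By Lemma \ref{lem:structure}(b), the common refinement captures a family that generates $\cD$. We conclude by Lemma \ref{lem:capture}.
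\end{proof}

\section{Learning Everything in Linearly Many Rounds}\label{app:linear}

\begin{proof}[Proof of Theorem \ref{thm:upper} for $(\cB,n)$]
Run the preparation of Lemma \ref{lem:read} with $\eta=c_1/m$. Take $N$ readings $z_1,\dots,z_N$ of $x=0$, with uniform sign vectors $b_1,\dots,b_N$, and let
\[
\hat P=\frac\eta N\sum_{t=1}^Nz_tb_t^\top.
\]
By \eqref{eq:reading}, $\E\hat P_{ij}=\frac12\E[\phi_i(r+\tilde P_{ij})-\phi_i(r-\tilde P_{ij})]$, where $r=\sum_{l\neq j}\tilde P_{il}b_l$ for a uniform sign vector $b$. Since $\E|r|\leq d_i^{-1/2}$, \eqref{eq:slope} gives $\E\hat P_{ij}=(1+O(\eta))\tilde P_{ij}$. Hence $\norm{\E\hat P-P}\lesssim\eta$.

Fix $s\in\{-1,1\}^n$ and $w\in\{0,1\}^n$. The quantity $\eta s^\top Q(b)/n$ is odd in $b$, and it changes by $O(1/n)$ when one sign is flipped. So $\eta s^\top z_t/n$ is centered and sub-Gaussian at scale $O(n^{-1/2})$. Also, $b_t^\top w$ is sub-Gaussian at scale $O(n^{1/2})$. Their product is therefore sub-exponential at scale $O(1)$. By Bernstein's inequality, $|s^\top(\hat P-\E\hat P)w|/n$ exceeds $\eta$ with probability at most $2\exp(-c_2N\eta^2)$, for a constant $c_2>0$.

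Take $N$ to be a large multiple of $n/\eta^2$. A union bound over the $4^n$ pairs $(s,w)$ gives $\max_w\norm{(\hat P-P)w}_1\lesssim\eta$ with probability $1-o(1)$.

Finally, survey the partition with a single stratum. Set $\hat Y_i(w)=\hat y_p(i,w_i)$, where $p$ is the constant in the grid that is nearest to $(\hat Pw)_i$. The survey is accurate for each unit simultaneously over the grid, so $\E[\Err]\lesssim1/m+o(1)$. Let $\hat w$ maximize the predicted welfare. Then $V_n(\hat w)\geq\max_wV_n(w)-2\Err$, and we conclude by Lemma \ref{lem:approx}(c).
\end{proof}

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:main}}

Let $\cA\in\{\cC,\cD\}$, and choose a Borel function $\xi$ that generates $\cA$ up to null sets. Write $U=(U_1,\dots,U_n)$ and $\Xi=(\xi(U_1),\dots,\xi(U_n))$. Given $\Xi$, the positions are independent and the functions $f_i$ are fixed. Let $H_t$ consist of $\Xi$, all the randomness of the procedure, and the observations from the first $t$ rounds. We track the conditional mutual information
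\[
I_t=I(U;H_t\mid\Xi),
\]
which starts from $I_0=0$.

Let $\bar k$ be the kernel of $\cT E_\cA$. Thus $\bar k(u,\cdot)=E_\cA k(u,\cdot)$. Since $\cA$ is invariant, $\cT E_\cA=E_\cA\cT E_\cA$, and so $\bar k$ is $\cA\otimes\cA$-measurable. Define matrices with zero diagonal by
\[
K^U_{ij}=k(U_i,U_j)/n,\qquad\bar K_{ij}=\bar k(U_i,U_j)/n.
\]
Then $\bar K$ is a function of $\Xi$. We extend the outcome functions to be constant for exposures above one, which keeps them Lipschitz.

\subsection{Two Approximations}

First, we have
\begin{equation}\label{eq:meanfield}
\E\max_{w}\norm{(P-K^U)w}^2\lesssim\frac1{n\rho_n}.
\end{equation}
To see this, write
\[
\big((P-K^U)w\big)_i=(Pw)_i\Big(1-\frac{\deg(i)}{n\rho_ng(U_i)}\Big)+\frac{\big((G_n-\E[G_n\mid U])w\big)_i}{n\rho_ng(U_i)}.
\]
The first term is controlled by $|(Pw)_i|\leq1$ and the binomial variance of the degree. The second is controlled by \eqref{eq:spectral}.

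Second, for any assignment $W$ that is determined by $H_t$,
\begin{equation}\label{eq:overlap}
\E\norm{(K^U-\bar K)W}^2\lesssim\frac{1+I_t}n.
\end{equation}
Let $U'$ be a copy of $U$ that is independent of everything else given $\Xi$. The Donsker--Varadhan inequality states that
\begin{equation}\label{eq:DV}
\E\,\Phi(H_t,U)\leq I_t+\log\E\exp\Phi(H_t,U')
\end{equation}
for every bounded measurable $\Phi$. Fix $i$, and condition on $H_t$ and $U_i'$. Then $((K^{U'}-\bar K)W)_i$ is a sum of independent centered terms of size $O(1/n)$. By Hoeffding's inequality, the function $\Phi(H_t,U')=c_3n((K^{U'}-\bar K)W)_i^2$ satisfies $\E\exp\Phi\leq2$ for a small constant $c_3>0$. Applying \eqref{eq:DV} and averaging over $i$ gives \eqref{eq:overlap}.

\subsection{Growth of Information}

\begin{lemma}\label{lem:info}
In each of the three cases of Theorem \ref{thm:lower}, we have $I_{T_n}=o(n)$.
\end{lemma}

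\begin{proof}
We use the fact that the information carried by an observation is at most the expected Kullback--Leibler divergence of its law given $(U,G_n)$ from any reference law. The reference may depend only on the variables on which we condition.

\emph{Cases (i) and (iii).} Given $H_t$, let $W=W^{t+1}$. As the reference for round $t+1$, take independent normal variables with means $f_i(W_i,(\bar KW)_i)$ and variance $\sigma^2$. By \eqref{eq:meanfield} and \eqref{eq:overlap},
\[
I_{t+1}-I_t\leq\frac{C^2n}{2\sigma^2}\,\E\norm{(P-\bar K)W}^2\leq C_2\big(\rho_n^{-1}+I_t\big)
\]
for a constant $C_2$. Hence $I_T/n\leq(1+C_2)^T/(n\rho_n)$. This tends to zero if $T\leq c_0\log n$ with $c_0<\alpha/\log(1+C_2)$.

If the procedure is non-adaptive, then $W$ is determined by $H_0$, and \eqref{eq:overlap} applies with $t=0$. This gives $I_T\lesssim T/\rho_n=o(n)$.

\emph{Case (ii).} Let $U_{-j}$ denote the positions other than $U_j$, and let $G_{-j}$ be the graph with vertex $j$ deleted. Given $\Xi$, the position $U_j$ is independent of $(U_{-j},G_{-j})$. The chain rule therefore gives
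\begin{equation}\label{eq:chain}
I_T=\sum_jI(U_j;H_T\mid\Xi,U_1,\dots,U_{j-1})\leq\sum_jI(U_j;H_T\mid\Xi,U_{-j},G_{-j}).
\end{equation}
By Lemma \ref{lem:structure}(b), $k$ is $\cD\otimes\cB$-measurable. So the $j$th row of $K^U$ is a function of $(\Xi,U_{-j})$.

As the reference for the $j$th term of \eqref{eq:chain}, run the same procedure on a modified population. In it, unit $j$ has exposure $(K^Uw)_j$, and every other unit has its exposure in the graph $G_{-j}$. This law depends only on $(\Xi,U_{-j},G_{-j})$. Deleting $j$ changes the exposure of a neighbor $i$ by at most $1/d_i$, and leaves the other exposures unchanged. By the chain rule for divergence over rounds, the $j$th term is at most
\[
\frac{C^2}{2\sigma^2}\sum_{t=1}^T\E\Big[\big((P-K^U)W^t\big)_j^2+\sum_i\frac{G_n(i,j)}{d_i^2}\Big],
\]
where the expectation is under the true model. We sum over $j$, and use \eqref{eq:meanfield} together with the binomial bound $\E[1/d_i]\lesssim1/(n\rho_n)$. This gives $I_T\lesssim T/\rho_n=o(n)$.
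\end{proof}

\subsection{From Information to Welfare and Prediction}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Welfare.} By \eqref{eq:meanfield}, \eqref{eq:overlap} and Lemma \ref{lem:info},
\[
\E[V_n(\hat w)]=\E[\bar V_n(\hat w)]+o(1),\qquad\text{where }\bar V_n(w)=\frac1n\sum_if_i\big(w_i,(\bar Kw)_i\big).
\]
Sort the units by position. The step kernel of $\bar K$ then converges to $\bar k$ in expected $L^1$ distance. For a continuous kernel, this follows from the uniform convergence of the order statistics. The general case follows by approximation in $L^1$, since sampling does not increase expected $L^1$ distances.

Let $\bar w=E_\cA w$. Using also Lemma \ref{lem:approx}(b), we obtain
\[
\bar V_n(w)=\int_0^1\big[w(u)\,y_{\bar w}(u,1)+(1-w(u))\,y_{\bar w}(u,0)\big]\,du+o(1),
\]
where the maximum of the error over $w$ vanishes in expectation. The responses $y_{\bar w}$ are $\cA$-measurable, by Lemma \ref{lem:structure}. So the integral equals $\cV(\bar w)$, which is at most $V(\cA)$.

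\emph{Prediction.} We may assume that $\hat Y$ takes values in $[-C,C]^n$. Let
\[
Y^U_i(w)=f_i\big(w_i,(K^Uw)_i\big),\qquad D(Y,Y')=\max_w\norm{Y(w)-Y'(w)}_1.
\]
By \eqref{eq:meanfield}, $\E[\Err]=\E D(\hat Y,Y^U)+o(1)$. Let $U'$ and $U''$ be copies of $U$ that are independent of each other, and of everything else, given $\Xi$.

With $\hat Y$ and $\Xi$ fixed, changing one coordinate of $U'$ changes $D(\hat Y,Y^{U'})$ by $O(1/n)$. By McDiarmid's inequality, this variable is sub-Gaussian around its conditional mean at scale $O(n^{-1/2})$. Apply \eqref{eq:DV} to a multiple of the centered variable, and optimize over the multiple. With the triangle inequality, this gives
\[
\E D(\hat Y,Y^U)\geq\E D(\hat Y,Y^{U'})-O\big(\sqrt{I_{T_n}/n}\big)\geq\tfrac12\,\E D(Y^{U'},Y^{U''})-o(1).
\]

Suppose that $\cA$ does not determine $\cL$. By Lemma \ref{lem:structure}(c), there is a function $h$ with $|h|\leq1$, $E_\cA h=0$ and $\cT h\neq0$. Let $\kappa=\min\{1/4,c/(2C)\}$, and draw independent treatments $W_j\sim\Ber(1/2+\kappa h(U_j'))$. The triples $(U_j',U_j'',W_j)$ are independent and identically distributed, and $\E[h(U_j')\mid U_j'']=0$. Hence, in mean square,
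\[
(K^{U'}W)_i=\tfrac12+\kappa\,\cT h(U_i')+o(1),\qquad(K^{U''}W)_i=\tfrac12+o(1).
\]
In the responsive arm of unit $i$, the slope of $f_i$ has modulus at least $c/2$ on $[1/2-\kappa,1/2+\kappa]$. Given the positions, $W_i$ equals that arm with probability at least $1/4$. Evaluating $D$ at the assignment $W$, we get
\[
\E D(Y^{U'},Y^{U''})\geq\frac{c\kappa}8\,\norm{\cT h}_1-o(1).
\]
So we may take $\eps_0=c\kappa\norm{\cT h}_1/16$, using the smaller value if both $\cC$ and $\cD$ fail to determine $\cL$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
By Lemma \ref{lem:random}, Theorem \ref{thm:upper} and Lemma \ref{lem:approx}(c) apply to almost every realization. Welfare and prediction errors are bounded, so Fatou's lemma transfers their conclusions to expectations over the population. If $T_n\gg r_n$, then the $m$th procedure fits within $T_n$ rounds for each fixed $m$ and all large $n$. This gives the lower bounds on $V_n^*(T_n)$ and the upper bounds on $T_n^*(\eps)$.

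The matching bounds on $V_n^*(T_n)$ follow from Theorem \ref{thm:lower}(i), Theorem \ref{thm:lower}(ii) and Lemma \ref{lem:approx}(c). Now let $\eps<\eps_0$. In case (b), Theorem \ref{thm:lower}(i) rules out $T_n^*(\eps)\leq c_0\log n$ along any subsequence. In case (c), Theorem \ref{thm:lower}(ii) rules out $T_n^*(\eps)=o(n\rho_n)$ along any subsequence. This concludes the proof.
\end{proof}

\end{document}
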